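# Evaluation Complexity of Mini-Max Problems with Many Functions: A Secant Trust-Region Algorithm and a Deterministic Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We present a secant trust-region algorithm for the inequality constrained mini-max problem in $n$ variables, with an objective that is bounded below. If the gradients are bounded and uniformly continuous, a stationarity measure tends to zero along the whole sequence of iterates. No constraint qualification and no bound on multipliers, penalty parameters or Hessian approximations is assumed. If the Hessians are Lipschitz continuous, $O(\sqrt n\,\varepsilon^{-3/2}+n\log(1/\varepsilon))$ evaluations of the functions and their gradients give an approximate Fritz John or infeasible stationary point. Its gradient error is $\varepsilon$ and its complementarity error is of order $\varepsilon^{3/2}/\sqrt n$.

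We prove that the leading term is optimal at this accuracy among deterministic methods, even if they also receive exact Hessians of the Lagrangian. The lower bound uses $\exp(O(n\log n))$ functions. It holds when the leading term lies between a constant multiple of $n$ and $2^{\sqrt n/4}$.

*Mathematics subject classification:* 90C30, 90C47, 90C60, 65K05.

*Key words:* Mini-max problem, trust region, secant method, global convergence, lower bound.

## 1. Introduction

Worst-case design and uniform approximation lead to the problem

$$\min_{x\in\mathbb R^n}\ \Psi(x)=\max_{1\le i\le m}f_i(x)\quad\text{subject to}\quad h_j(x)\le0,\quad j=1,\dots,p, \tag{1.1}$$

where the functions are smooth, possibly nonconvex, and $p=0$ is allowed.

El-Sobky and Abotahoun [1] solve (1.1) by an active-set trust-region method. Their Theorem 3.1 states that a first-order residual has lower limit zero. It assumes bounded multipliers and bounded Hessian approximations, and it is proved for a bounded penalty parameter. No rate is given. They ask how the Hessian of the Lagrangian can be replaced by a secant approximation.

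Related complexity results are of three types. The first type uses first derivatives and gives $O(\varepsilon^{-2})$ evaluations for composite and constrained problems [2–4]. For a smooth objective, Lipschitz Hessians and linearly independent active constraints, this was recently lowered to $O(\varepsilon^{-7/4})$ [5]. The second type obtains faster rates from higher derivatives of every function [6]. The third type reuses finite-difference Hessians. It gives $O(\sqrt n\,\varepsilon^{-3/2})$ for one smooth function plus a known convex term [7,8], and $\tilde O(n^{1/3}\varepsilon^{-3/2})$ without that term [9]. Lower bounds for one smooth function are given in [10–12]. For one smooth function, exact Hessians remove the dependence on $n$ [13]. We show that exact Hessians of the Lagrangian do not remove it for (1.1).

To state the results, write $F=(f_1,\dots,f_m,h_1,\dots,h_p)$ and $\nu(x)=\max\{0,h_1(x),\dots,h_p(x)\}$. We attach to each $x$ an index set $I(x)$ and levels $\tau_i(x)\ge F_i(x)$.

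- If $x$ is feasible, $I(x)$ contains all indices. The level is $\Psi(x)$ for the $f_i$ and $0$ for the $h_j$.
- If $x$ is infeasible, $I(x)$ contains only the constraints, with level $\nu(x)$.

We call $x$ **$(\varepsilon,\sigma)$-stationary** if some $\lambda$ in the unit simplex on $I(x)$ satisfies

$$\Big\|\sum_i\lambda_i\nabla F_i(x)\Big\|\le\varepsilon,\qquad \sum_i\lambda_i\big(\tau_i(x)-F_i(x)\big)\le\sigma. \tag{1.2}$$

Let $\theta(x)$ be the minimum over $\lambda$ of the sum of the two left-hand sides. Then $\theta(x)=0$ means that $x$ is a Fritz John point or an infeasible stationary point of $\nu$.

An *evaluation* computes $F$ and its Jacobian at one point. For a Hessian Lipschitz constant $L$ and an initial gap $\Delta$, put

$$\sigma_*=\frac{\varepsilon^{3/2}}{\sqrt{nL}},\qquad N=\frac{\Delta}{\sigma_*}=\Delta\sqrt{nL}\,\varepsilon^{-3/2}. \tag{1.3}$$

Our results are as follows, where $c$ and $C$ denote positive absolute constants.

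1. For bounded, uniformly continuous gradients and $\Psi$ bounded below, a new secant algorithm satisfies $\lim\theta(x_k)=0$ (Theorem 3.1).
2. For Lipschitz Hessians, it finds an $(\varepsilon,\sigma_*)$-stationary point in $O(N+n)$ evaluations when $L$ and $\varepsilon$ are given, whatever $m$ and $p$ are. It also works without them (Theorem 3.2). If $p=0$ and the subproblems are solved globally, any smaller $\sigma$ costs only an additive logarithm (Theorem 3.3).
3. If $Cn\le N\le2^{\sqrt n/4}$ and $m$ may be exponentially large, every deterministic method needs $cN$ evaluations to reach an $(\varepsilon,c\sigma_*)$-stationary point. This remains true if each evaluation also returns all derivatives of a Lagrangian chosen by the method (Theorem 4.1).

The third result is the main one. It covers the method of [1] and the usual deterministic SQP and multiplier methods. In its range, secant approximations lose only a constant factor against exact Lagrangian Hessians in the worst case.

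The algorithm builds on known ideas. Cyclic column updates go back to Polak [14], and the merit function comes from the method of centers [15]. Keeping curvature information for $n$ steps is the lazy Hessian principle of [7,8]. The passage from a lower limit to a limit follows the classical trust-region argument [16], and Theorem 3.3 imitates Ekeland's principle [17]. The lower bound uses a resisting oracle [18] and a chain modelled on [10]. Smooth gates between hard blocks also appear in [19]. The use of the Borsuk–Ulam theorem to annul measurements is classical in approximation theory [20].

All norms are Euclidean norms or the induced operator norms. Section 2 describes the algorithm and Section 3 analyses it. Section 4 constructs the worst-case problems, and Section 5 concludes.

## 2. Algorithm Outline

Iteration $k$ has a point $x_k$, a radius $\delta_k$, a tolerance $\varepsilon_k$ and an $n\times n$ matrix $Y_i$ for each $F_i$. To *refresh column $j$* at $x$ with radius $\delta$ means to make the rank-one secant updates

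$$Y_ie_j:=\big(\nabla F_i(x+\delta e_j)-\nabla F_i(x)\big)/\delta\quad\text{for all }i,$$

leaving the other columns unchanged. This costs one evaluation. We put $B_i=(Y_i+Y_i^T)/2$.

### 2.1. Computing the step

For $i\in I(x_k)$ let

$$q_i(s)=F_i(x_k)-\tau_i(x_k)+\nabla F_i(x_k)^Ts+\tfrac12s^TB_is,\qquad q=\max_iq_i .$$

Note that $q(0)=0$. Set $b=\max_i\|B_i\|$, $K=\max\{1,\lceil2b\delta_k/\varepsilon_k\rceil\}$ and $t=\delta_k/K$. By the minimax theorem,

$$\begin{aligned}\xi(s)&:=q(s)-\min_{\|d\|\le t}\max_i\{q_i(s)+\nabla q_i(s)^Td\}\\&=\min_\lambda\Big\{\sum_i\lambda_i(q(s)-q_i(s))+t\Big\|\sum_i\lambda_i\nabla q_i(s)\Big\|\Big\},\end{aligned} \tag{2.1}$$

where $\lambda$ ranges over the unit simplex.

Start from $s=0$. While $\xi(s)>\varepsilon_kt/2$ and fewer than $K$ moves have been made, replace $s$ by $s+d$, where $d$ attains the first minimum in (2.1). The result is $s_k$. This procedure solves only convex problems and uses no evaluations.

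### 2.2. Testing the step

The predicted and actual reductions are

$$Pred_k=-q(s_k),\qquad Ared_k=-\max_{i\in I(x_k)}\{F_i(x_k+s_k)-\tau_i(x_k)\}.$$

If $x_k$ is feasible and $Ared_k\ge0$, then $x_k+s_k$ is feasible and $\Psi$ falls by at least $Ared_k$.

### 2.3. The main algorithm

**Algorithm 2.1.**

**Step 0.** Choose $x_0$, $\varepsilon_0>0$ and $L_0>0$. Set $\delta_0=\sqrt{\varepsilon_0/(nL_0)}$ and $k=0$. Refresh all columns.

**Step 1.** Compute $s_k$ and evaluate at $x_k+s_k$.

**Step 2.** Take the first case that applies. Quantities that are not mentioned keep their values.

- *Successful iteration:* $Pred_k\ge\varepsilon_k\delta_k/4$ and $Ared_k\ge Pred_k/2$. Set $x_{k+1}=x_k+s_k$ and refresh there the next column in cyclic order.
- *Certifying iteration:* $Pred_k<\varepsilon_k\delta_k/4$ and $x_k+s_k$ is $(\varepsilon_k,\varepsilon_k\delta_k)$-stationary. Report this point, set $\varepsilon_{k+1}=\varepsilon_k/4$ and $\delta_{k+1}=\delta_k/2$, and refresh all columns at $x_k$.
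- *Failed iteration:* otherwise. Set $\delta_{k+1}=\delta_k/2$ and refresh all columns at $x_k$.

**Step 3.** Increase $k$ by one and return to Step 1.

## 3. Global Convergence Analysis

Let $\Omega$ be a convex set containing all the balls $\|x-x_k\|\le\delta_k$.

**Assumptions.**

- $A_1$. The $F_i$ are continuously differentiable, and $\Psi\ge\Psi_{\rm low}$ at the feasible points of $\Omega$.
- $A_2$. The $\nabla F_i$ are bounded and uniformly continuous on $\Omega$, with common modulus $\omega$.
- $A_3$. The $\nabla^2F_i$ exist and are $L$-Lipschitz on $\Omega$.

We assume $A_1$ throughout. Put $\Delta=\nu(x_0)+\Psi(\bar x)-\Psi_{\rm low}$, where $\bar x$ is the first feasible iterate, and $\Delta=\nu(x_0)$ if there is none. For a feasible start, $\Delta=\Psi(x_0)-\Psi_{\rm low}$.

**Lemma 3.1.** *Let $\|s\|\le\delta_k$. Under $A_2$, $\|B_i\|\delta_k\le\sqrt n\,\omega(\delta_k)$. Under $A_3$,*

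$$\|B_i-\nabla^2F_i(x_k+s)\|\le2nL\delta_k. \tag{3.1}$$

*Consequently*

$$\|\nabla F_i(x_k+s)-\nabla q_i(s)\|\le e(\delta_k),\qquad |F_i(x_k+s)-\tau_i(x_k)-q_i(s)|\le e(\delta_k)\|s\|, \tag{3.2}$$

*with $e(\delta)=(1+\sqrt n)\omega(\delta)$ under $A_2$ and $e(\delta)=2nL\delta^2$ under $A_3$.*

*Proof.* All columns were computed with the current radius. Under $A_2$ each has norm at most $\omega(\delta_k)/\delta_k$, which gives the first claim.

Assume $A_3$. The columns were computed at consecutive accepted points $v_1,\dots,v_l=x_k$, with $l\le n$ and $\|v_{a+1}-v_a\|\le\delta_k$. Say column $j$ was computed at $v_{a(j)}$. It differs from $\nabla^2F_i(v_{a(j)})e_j$ by at most $L\delta_k/2$. Hence $Y_i$ is within $\sqrt nL\delta_k/2$ of $\tilde Y=\sum_j\nabla^2F_i(v_{a(j)})e_je_j^T$. With the orthogonal projections $\Pi_a=\sum_{a(j)\le a}e_je_j^T$, we have

$$\tilde Y-\nabla^2F_i(x_k)=\sum_{a<l}\big(\nabla^2F_i(v_a)-\nabla^2F_i(v_{a+1})\big)\Pi_a .$$

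This has norm at most $(n-1)L\delta_k$. Passing to $x_k+s$ adds $L\delta_k$, and symmetrization does not increase the error. This proves (3.1). The gradient bound in (3.2) follows in both cases, and integrating it gives the other bound. □

**Lemma 3.2.** *Each move in Section 2.1 decreases $q$ by at least $\xi(s)/2$. Moreover $\|s_k\|\le\delta_k$ and $Pred_k\ge\varepsilon_k\|s_k\|/4$. If $Pred_k<\varepsilon_k\delta_k/4$, then $\xi(s_k)\le\varepsilon_kt/2$.*

*Proof.* A move decreases $q$ by at least $\xi(s)-bt^2/2$, and $bt^2/2\le\varepsilon_kt/4<\xi(s)/2$. So each move has length at most $t$ and gains at least $\varepsilon_kt/4$. If $K$ moves are made, the total gain is at least $\varepsilon_k\delta_k/4$. □

**Lemma 3.3.** *If (3.2) holds with $e(\delta_k)\le\varepsilon_k/8$, then iteration $k$ does not fail.*

*Proof.* We have $|Ared_k-Pred_k|\le\varepsilon_k\|s_k\|/8\le Pred_k/2$. The iteration is therefore successful if $Pred_k\ge\varepsilon_k\delta_k/4$.

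Otherwise Lemma 3.2 and (2.1) give $\lambda$ with

$$\Big\|\sum\lambda_i\nabla q_i(s_k)\Big\|\le\frac{\varepsilon_k}2,\qquad-\sum\lambda_iq_i(s_k)\le\frac34\varepsilon_k\delta_k .$$

Let $y=x_k+s_k$. Since $Ared_k\ge0$, we have $I(x_k)\subset I(y)$ and $\tau_i(y)\le\tau_i(x_k)$ for $i\in I(x_k)$. By (3.2), the same $\lambda$ shows that $y$ is $(\varepsilon_k,\varepsilon_k\delta_k)$-stationary. □

**Lemma 3.4.** *The sum of $Ared_k$ over the successful iterations, omitting the one that first reaches feasibility, is at most $\Delta$.*

*Proof.* Before that iteration, each success decreases $\nu$ by $Ared_k$. From $\bar x$ on, the iterates are feasible and each success decreases $\Psi$ by at least $Ared_k$. □

**Theorem 3.1.** *Under $A_1$ and $A_2$, $\lim_{k\to\infty}\theta(x_k)=0$. Every limit point is a Fritz John point of (1.1) or an infeasible stationary point of $\nu$.*

*Proof.* Suppose only finitely many iterations are certifying. By Lemma 3.3, only finitely many fail. All later iterations are then successful with $Ared_k$ bounded away from zero, contrary to Lemma 3.4. Hence infinitely many iterations are certifying, and $\varepsilon_k,\delta_k\to0$.

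By $A_2$ and Lemma 3.1, the variation of $q_i$ and $\nabla q_i$ over the trust region tends to zero. For large $k$ we have $t\le1$, so (2.1) gives

$$\xi(s)\ge t\,(\theta(x_k)-\eta_k)\quad\text{for }\|s\|\le\delta_k,\qquad\text{where }\eta_k\to0. \tag{3.3}$$

At certifying iterations this yields $\theta(x_k)\le\varepsilon_k/2+\eta_k$. Thus $\liminf\theta(x_k)=0$.

Fix $a>0$. By (3.3) and Lemma 3.2, a late successful iteration with $\theta(x_k)\ge a$ has $Ared_k\ge a\|s_k\|/8$. Suppose $\theta(x_k)\ge2a$ for infinitely many $k$, and let $k'$ be the first index after $k$ with $\theta(x_{k'})<a$. Lemma 3.4 gives $\|x_k-x_{k'}\|\to0$. The late iterates are all feasible or all infeasible, and $\theta$ is uniformly continuous on each of these two parts of $\Omega$. This contradicts $\theta(x_k)-\theta(x_{k'})>a$.

The last assertion follows by taking convergent subsequences of the weights in (1.2). □

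**Remark 3.1.** Suppose also that, for some $\kappa>0$,

$$\Big\|\sum\mu_j\nabla h_j(x_k)\Big\|+\sum\mu_j(\nu(x_k)-h_j(x_k))\ge\kappa$$

for all simplex weights $\mu$ and all large $k$. This is a uniform Mangasarian–Fromovitz condition. Then the iterates become feasible. If $\Gamma$ bounds the gradients, the weights defining $\theta(x_k)$ put mass at least $(\kappa-\theta(x_k))/(\kappa+\Gamma)$ on the $f_i$. Dividing by this mass gives bounded multipliers whose KKT residual tends to zero. This is the conclusion of [1, Theorem 3.1], with a full limit and with complementarity.

**Theorem 3.2.** *Assume $A_1$ and $A_3$. Let $0<\varepsilon\le\varepsilon_0$ and $\bar L=\max\{L_0,64L\}$. Algorithm 2.1 reports an $(\varepsilon,\varepsilon^{3/2}/\sqrt{nL_0})$-stationary point within*

$$128\,\Delta\sqrt{n\bar L}\,\varepsilon^{-3/2}+(n+1)\Big(4+\log_4\frac{\bar L\varepsilon_0}{L_0\varepsilon}\Big)$$

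*evaluations.*

*Proof.* Put $L_k=\varepsilon_k/(n\delta_k^2)$. This number changes only at failed iterations, where it is multiplied by $4$. By Lemma 3.3, failure requires $L_k<16L$. Hence $L_0\le L_k\le\bar L$, and at most $\log_4(\bar L/L_0)$ iterations fail.

Consider the run up to the first certifying iteration with $\varepsilon_k\le\varepsilon$. It contains at most $2+\log_4(\varepsilon_0/\varepsilon)$ certifying iterations. Throughout it $\varepsilon_k>\varepsilon/4$, so each success has

$$Ared_k\ge\varepsilon_k\delta_k/8\ge\varepsilon^{3/2}\big/\big(64\sqrt{n\bar L}\big).$$

Lemma 3.4 bounds the number of successes. A success costs two evaluations, while Step 0 and every other iteration cost $n+1$. Summing gives the bound. The reported point has $\varepsilon_k\delta_k\le\varepsilon^{3/2}/\sqrt{nL_0}$. □

**Theorem 3.3.** *Let $p=0$, let the Hessians be $L$-Lipschitz on $\mathbb R^n$ with $L$ known, and let $\Psi(x_0)-\inf\Psi\le\Delta$. For any $\varepsilon,\sigma>0$, a variant that solves its nonconvex subproblems globally finds an $(\varepsilon,\sigma)$-stationary point in $O(N+n+\log(2+\sigma_*/\sigma))$ evaluations.*

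*Proof.* Fix the radius $\delta=\sqrt{\varepsilon/(42nL)}$ and put $E=2nL\delta$, so that $21E\delta=\varepsilon$. By (3.1), the model error for a step $s$ is at most $E\|s\|^2/2$.

Minimize $q$ over the trust region. While $Pred\ge2E\delta^2$, accept the step and refresh the next column. Each such step decreases $\Psi$ by at least $E\delta^2$, so there are $O(N)$ of them. Let $y_0$ be the point where this stops, and freeze the $B_i$.

Put $r_j=2^{-j}\delta$ and $\kappa_j=20E(\delta-r_j)$. Given $y_j$, form the model $q$ at $y_j$. Let $s_j$ minimize $q(s)+\kappa_{j+1}\|s\|$ over $\|s\|\le r_j$, and set $y_{j+1}=y_j+s_j$. We show by induction that the balls $\mathcal B_j=\{\|y-y_j\|\le r_j\}$ are nested and that

$$\Psi(y)\ge\Psi(y_j)-\kappa_j\|y-y_j\|-4Er_j^2\quad\text{on }\mathcal B_j. \tag{3.4}$$

For $j=0$ this follows from $Pred<2E\delta^2$. Since (3.1) holds on $\mathcal B_0\supset\mathcal B_j$, the choice of $s_j$ gives

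$$\Psi(y_{j+1})+\kappa_{j+1}\|s_j\|\le\Psi(y)+\kappa_{j+1}\|y-y_j\|+Er_j^2\quad\text{on }\mathcal B_j. \tag{3.5}$$

Taking $y=y_j$ here and $y=y_{j+1}$ in (3.4) gives $10Er_j\|s_j\|\le5Er_j^2$. Thus $\|s_j\|\le r_j/2$ and $\mathcal B_{j+1}\subset\mathcal B_j$. The triangle inequality in (3.5) gives (3.4) for $j+1$.

Because $s_j$ is interior, some convex combination of the gradients of the active $q_i$ has norm at most $20E\delta$. Hence $y_{j+1}$ is $(21E\delta,Er_j^2)$-stationary, and $Er_j^2\le4^{-j}\sigma_*$. Each $j$ costs one evaluation. □

## 4. Worst-Case Test Problems

In this section $p=0$, and auxiliary symbols are defined afresh. A *query* is a pair $(x,\lambda)\in\mathbb R^n\times\mathbb R^m$. Its *answer* consists of all $f_i(x)$, all $\nabla f_i(x)$, and the derivatives of every order of $\sum_i\lambda_if_i$ at $x$.

A deterministic method chooses each query from the earlier answers. Choosing $\lambda$ after seeing the gradients at $x$ costs one more query. We count the output as a query.

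**Theorem 4.1.** *There are absolute constants $c,C>0$ with the following property. Let $n,L,\Delta,\varepsilon$ satisfy $Cn\le N\le2^{\sqrt n/4}$. Then there is $m\le\exp(Cn\log n)$ such that, for every deterministic method, there are $f_1,\dots,f_m\in C^\infty(\mathbb R^n)$ for which:*

1. *the Hessians are $L$-Lipschitz and have norm at most $C\sqrt{nL\varepsilon}$;*
2. *$\Psi(0)-\inf\Psi\le\Delta$;*
3. *none of the first $cN$ query points is $(\varepsilon,c\sigma_*)$-stationary.*

We first build a problem that resists about $n$ queries. We then double the number of queries repeatedly, reusing the same main variables.

### 4.1. Stages

Fix integers $T\ge2$, $J\ge0$ and $d$ with $2^d>T2^J$. Put $B=240$, $R=2B\sqrt T$ and $\bar s=32B^2$. Three further absolute constants $\Lambda$, $M$ and $r\le1/100$ will be fixed in this order.

The variables are $x=(u,z_1,\dots,z_l)$, with $u\in\mathbb R^{5T}$ and $z_a\in\mathbb R^d$. Each block $z_a$ has a scale $\rho^{(a)}$. Let $U=\{x:\|u\|\le2R\}$.

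Let $\beta\ge0$ be a smooth convex radial function on $\mathbb R^d$ that vanishes for $\|z\|\le26$ and satisfies $\beta(z)\ge\|z\|+26$ for $\|z\|\ge64$. We choose it with its first three derivatives bounded by absolute constants. Let $W$ be a finite net of the ball $\|w\|\le3R$ in $\mathbb R^{5T}$, to be specified in Lemma 4.1.

The functions are indexed by $i=(w,e)\in W\times\{0,1\}$. Their *known parts* are

$$K_i(x)=\|u\|^2-\Lambda\|u-w\|^2+eM(\|u\|^2-R^2)+\sum_a\rho^{(a)}\beta(z_a/\rho^{(a)}).$$

Call $x$ a *descent point* of a function $\Theta$ if $\Theta(x')\le\Theta(x)-r/40$ for some $x'$ with $\|x'-x\|\le r$.

**Definition 4.1.** A *stage* of depth $D$ and range $\bar\mu>0$ consists of smooth functions $H_i,S_i$, independent of $e$, and a set $Z\subset U$. With $\Theta_\mu=\max_i(K_i+H_i-\mu S_i)$, we require:

- (S1) $-D\le H_i\le0$ and $|S_i|\le\bar s$ on $U$.
- (S2) Every $x\in U\setminus Z$ is a descent point of $\Theta_\mu$, for $0\le\mu\le\bar\mu$.
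- (S3) $\Theta_{\mu'}(x)\le\Theta_\mu(x)-(\mu'-\mu)$ for $x\in Z$ and $0\le\mu\le\mu'\le\bar\mu$.

The *trivial stage* $H_i=0$, $S_i=1$, $Z=U$ has depth $0$ and any range.

A query is *silent* if its answer for the functions $(S_i)$ is zero. By (S3), the point of a silent query is not in $Z$. A family of stages *resists $k$ queries* if, for every deterministic method that receives the answers for $(H_i)$, some member makes the first $k$ queries silent.

### 4.2. The basic stage

Here $x=u$. For orthonormal vectors $a_1,\dots,a_{2T}$, write $y_k=a_k^Tu$, $\omega_k=a_k^Tw$ and $y_0=1$. Let $\alpha(t)=t/(1+t^2)$ and

$$Q_w(u)=-\sum_{k=1}^{2T}\Big(25\,\alpha(\omega_k)\,y_k^2+\tfrac12\tanh(\omega_k)\,y_{k-1}^2\Big). \tag{4.1}$$

Let $\zeta$ be a fixed smooth cutoff function of $\|u\|/T$, equal to $1$ for $\|u\|\le4BT$ and to $0$ for $\|u\|\ge5BT$. In particular $\zeta=1$ on $U$. Define

$$H_i=\zeta Q_w-53R^2,\qquad S_i=\frac{4\zeta}T\sum_{k>T}\alpha(\omega_k)y_k^2,$$

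$$Z=\{\|u^\perp\|<1,\ \ 1\le y_k<B\text{ for all }k\},$$

where $u^\perp$ is the component of $u$ orthogonal to all $a_k$. Let $\mathcal P_0$ be the family obtained from all choices of the $a_k$.

**Lemma 4.1.** *Let $\Lambda$ be a sufficiently large absolute constant and $r$ a sufficiently small one. There is a net with $|W|\le\exp(CT\log T)$ such that, for every $M\ge0$, each member of $\mathcal P_0$ is a stage of depth $106R^2$ and range $T$.*

*Proof.* Since $|\alpha|\le1/2$, we have $|Q_w|\le13\|u\|^2+1$ and $|S_i|\le2\|u\|^2/T$. This gives (S1).

Fix $\mu\in[0,T]$. On $U$,

$$\Theta_\mu(u)=M(\|u\|^2-R^2)_++\max_{w\in W}G(u,w)-53R^2,$$

where

$$G(u,w)=\|u\|^2-\Lambda\|u-w\|^2-\sum_k\Big(\kappa_k\alpha(\omega_k)y_k^2+\tfrac12\tanh(\omega_k)y_{k-1}^2\Big),\qquad\kappa_k\in[25,29].$$

Let $\Phi(u)$ be the maximum of $G(u,w)$ over all $w\in\mathbb R^{5T}$. Suppose $G(u,w)\ge\Phi(u)-1$. Replacing $\omega_k$ by $y_k$ cannot increase $G$ by more than $1$, so $\Lambda(\omega_k-y_k)^2\le29y_k^2+y_{k-1}^2+1$. Therefore

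$$|\omega_k-y_k|\le\eta\max\{1,|y_k|,|y_{k-1}|\},\qquad\eta=\sqrt{31/\Lambda}. \tag{4.2}$$

We require $\eta\le1/(4B^3)$. An exact maximizer has $w^\perp=u^\perp$, so $\|w\|\le3R$ when $u\in U$. In this region $G$ is $CT$-Lipschitz in $w$. A net of mesh $r/(40CT)$ has the stated size, does not depend on the $a_k$, and satisfies

$$\Phi-r/40\le\max_{w\in W}G(\cdot,w)\le\Phi\quad\text{on }U. \tag{4.3}$$

For (S2) it now suffices to find a step of length $r$ that stays in $U$, does not increase $(\|u\|^2-R^2)_+$, and decreases $\Phi$ by $r/20$.

Consider a step $u'=u\pm ra_k$, and let $w'$ be a maximizer at $u'$. Then

$$\Phi(u')-\Phi(u)\le G(u',w')-G(u,w'\mp ra_k).$$

Along the segment between these two pairs, $\omega_k-y_k$ is constant and is bounded by (4.2) at $u'$. The derivative of $G$ in the direction $(a_k,a_k)$ is

$$g=(2-\tanh\omega_{k+1})y_k-\kappa_k\big(2\alpha(\omega_k)y_k+\alpha'(\omega_k)y_k^2\big)-\tfrac12\operatorname{sech}^2(\omega_k)y_{k-1}^2,$$

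with $\omega_{2T+1}=0$. We consider three cases.

i) Suppose $Y=\max_j|y_j|=|y_k|\ge B$. Move $y_k$ towards zero. Along the segment $|\omega_k|\ge Y/2$. Use $|\alpha(t)|\le1/|t|$ and $|\alpha'(t)|,\operatorname{sech}^2t\le1/t^2$. Then

$$\operatorname{sign}(y_k)\,g\ge(Y-1)-29\cdot8-2\ge1 .$$

So $\Phi$ decreases by at least $r$, and $\|u\|$ decreases.

ii) Suppose $\|u^\perp\|\ge1$. The function $\Phi$ is $\|u^\perp\|^2$ plus a function of $y$. Shortening $u^\perp$ by $r$ decreases it by at least $r$.

iii) Suppose neither case holds and $u\notin Z$. Then $\|u\|+r\le R$. Let $k$ be the first index with $y_k<1$, so that $y_{k-1}\ge1$. Increase $y_k$. When $\omega_k=y_k=t$, the bracket multiplying $\kappa_k$ equals $t^2(3+t^2)/(1+t^2)^2$. Hence

$$g\le-1\ \ (t\le-1),\qquad g\le-\tfrac15\ \ (-1\le t\le0),\qquad g\le3t-25t^2-\tfrac15<-\tfrac1{10}\ \ (0\le t\le1).$$

The quantities $y_k,y_{k-1},\omega_k,\kappa_k,\tanh\omega_{k+1}$ lie in a fixed compact set. By uniform continuity and (4.2), $g\le-1/20$ along the segment once $\eta$ and $r$ are below an absolute constant. This proves (S2).

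For (S3), let $u\in Z$ and let $i$ attain $\Theta_{\mu'}(u)$. By (4.3), the bound (4.2) applies to its vector $w$. As $|\alpha'|\le1$,

$$\alpha(\omega_k)y_k^2\ge\frac{y_k^3}{1+y_k^2}-\eta B^3\ge\frac14 .$$

Thus $S_i(u)\ge1$, and $\Theta_{\mu'}(u)\le\Theta_\mu(u)-(\mu'-\mu)S_i(u)$ gives (S3). □

**Lemma 4.2.** *The family $\mathcal P_0$ resists $T$ queries.*

*Proof.* Denote the queries by $(u^j,\lambda^j)$. Choose $a_k$ just after query $k$ is posed, or after query $T$ if $k>T$. Require $a_k\perp a_1,\dots,a_{k-1}$ and, for all $j\le\min\{k,T\}$,

$$a_k^Tu^j=0,\qquad\sum_{i=(w,e)}\lambda_i^j\,\alpha(a_k^Tw)=0,\qquad\sum_{i=(w,e)}\lambda_i^j\tanh(a_k^Tw)=0. \tag{4.4}$$

These are at most $5T-1$ equations, each continuous and odd in $a_k$. By the Borsuk–Ulam theorem, a continuous odd map from the unit sphere of $\mathbb R^{5T}$ to $\mathbb R^{5T-1}$ has a zero. So a suitable unit vector $a_k$ exists.

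Consider a term of (4.1) with $k>j$. Its value and gradient vanish at $u^j$, because $y_k=y_{k-1}=0$ there. Its $\lambda^j$-weighted sum vanishes identically in $u$, by (4.4). Thus answer $j$ depends only on $a_1,\dots,a_j$, and the construction is consistent. The same equations, for $k>T$, show that all $T$ queries are silent. □

### 4.3. Joining two stages

Let $V$ be a maximal $13$-separated subset of the ball of radius $26$ in $\mathbb R^d$. Comparing volumes gives $|V|\ge2^d$. Fix smooth, nonnegative, nonincreasing functions $\chi,\psi,\varphi$ on $[0,\infty)$, constant near $0$, such that:

- $\chi=1$ on $[0,3]$ and $\chi=0$ on $[4,\infty)$;
- $\psi\le100$, $\psi'\ge-2$, $\psi'\le-1$ on $[4,90]$, and $\psi=0$ on $[100,\infty)$;
- $\varphi'\le-1-2\bar s$ on $[2,5]$, and $\varphi=0$ on $[6,\infty)$.

Let $(H,S,Z)$ and $(H',S',Z')$ be stages on the same space, with depths $D$ and $D'$. Add a block $z$ of scale $\rho\ge1/100$. For $v\in V$ put $t=\|z/\rho-v\|$, and define the *join* by

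$$\begin{aligned}\hat H_i&=(1-\chi(t))\big(H_i-\rho\psi(t)S_i\big)+\chi(t)\big(H_i'-D-300\bar s\rho\big)-\rho\varphi(t)-100\bar s\rho,\\ \hat S_i&=\chi(t)S_i',\qquad\hat Z=\{(x,z):x\in Z',\ t\le3\}.\end{aligned} \tag{4.5}$$

Reaching $Z$ creates a slope towards $\rho v$, and the second stage is visible only near $\rho v$.

**Lemma 4.3.** *Suppose the first stage has range at least $100\rho$ and the second has range $\bar\mu\le200\rho$. Then the join is a stage of depth $D+D'+C\rho$ and range $\bar\mu$.*

*Proof.* Property (S1) follows from (4.5). For fixed $z$ with $t\le3$, the function $\hat\Theta_\mu(\cdot,z)$ equals $\Theta'_\mu$ plus a constant independent of $\mu$. This gives (S3), and (S2) when $t\le3$.

For $t>3$, consider the step of length $r$ from $z$ towards $\rho v$. It reduces $t$ by $r/\rho\le1$. Since $\beta$ is convex and $\beta(v)=0$, it reduces $\rho\beta(z/\rho)$ by at least $r\beta(z/\rho)/t\ge0$. If $t>90$, this reduction is at least $r$.

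i) Let $3<t\le5$. On $U$,

$$H_i'-D-300\bar s\rho-\mu S_i'\le-D-100\bar s\rho\le H_i-\rho\psi S_i .$$

Hence the $t$-derivative of $\hat H_i-\mu\hat S_i$ on $[2,5]$ is at least $-2\bar s\rho-\rho\varphi'\ge\rho$. The step decreases every function in the maximum by at least $r$.

ii) Let $t>5$. Then $\chi=0$ along the step, and

$$\hat\Theta_\mu(x,z)=\Theta_{\rho\psi(t)}(x)-\rho\varphi(t)+\rho\beta(z/\rho)-100\bar s\rho .$$

If $x\notin Z$, keep $z$ fixed and apply (S2) for the first stage. If $x\in Z$, take the step in $z$. By (S3), no term increases. The first term falls by at least $r$ if $t\le90$, and the third does if $t>90$. □

**Lemma 4.4.** *Suppose two families resist $k$ and $k'$ queries, with $k<|V|$. Then the family of all their joins resists $k+k'$ queries.*

*Proof.* Take a method for the joined space. Answer it as if $\hat H_i$ were $H_i-100\bar s\rho$. This defines a method for the first family, so some $(H,S,Z)$ makes its first $k$ queries silent.

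Each query has $t\le6$ for at most one $v\in V$. Choose $v$ so that $t>6$ at all $k$ queries. By (4.5) and silence, the answers given are the true ones for every choice of the second stage. These queries are silent for $\hat S$, since $\chi$ vanishes near them.

With $(H,S,Z)$ and $v$ fixed, an answer for $\hat H$ can be computed from the answer for $H'$, because the coefficients in (4.5) do not depend on $i$. The rest of the run is therefore a method for the second family. Choose a member that makes the next $k'$ queries silent for $S'$, and hence for $\hat S$. □

Put $\gamma=3/2$ and $\rho_j=\gamma^jT/100$. A member of $\mathcal P_{j+1}$ is formed by two joins, both of scale $\rho_j$. First join two members of $\mathcal P_j$. Then join the result with the trivial stage, which is placed second, is given range $150\rho_j$, and resists $0$ queries.

By induction, for $j\le J$ the family $\mathcal P_j$ has $5T+2jd$ variables and range $100\rho_j$, and it resists $T2^j$ queries. Its depth satisfies $D_{j+1}\le2D_j+C\rho_j$, so

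$$D_j\le CT2^j. \tag{4.6}$$

**Lemma 4.5.** *For every member of $\mathcal P_j$, $\|\nabla^2H_i\|\le C$ and $\|\nabla^3H_i\|\le C/T$ everywhere, and $\nabla_uH_i=0$ where $u=0$. The constant does not depend on $j,M,r$ or $W$.*

*Proof.* The last assertion holds for both $H_i$ and $S_i$ in $\mathcal P_0$, and (4.5) preserves it.

Let $A_l(j)$ be the supremum of $T^{l-2}\|\nabla^lH_i\|$ over all points, indices and members of $\mathcal P_j$, for $0\le l\le3$. The quadratics $Q_w$ have bounded Hessians and $\zeta$ varies on the scale $T$. Hence $A_l(0)\le C$.

At scale $\rho_j$, the $l$-th derivatives of $\chi,\psi,\varphi$ with respect to $z$ are at most $C\rho_j^{-l}$. Every $S_i$ used at this scale satisfies $\|\nabla^lS_i\|\le CT\rho_j^{-l}$. For $j=0$ this follows from its formula. For $j\ge1$, it is a product of at most two cutoffs of scales $\rho_{j-1}$ and $\rho_j$.

Apply Leibniz's rule to (4.5). The terms $(1-\chi)\nabla^lH_i+\chi\nabla^lH_i'$ form a convex combination. Using (4.6), one join therefore changes bounds $A_l$ valid for both inputs into at most

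$$A_l+C\sum_{k=1}^l\gamma^{-jk}A_{l-k}+C2^j\gamma^{-jl}.$$

There are two joins for each $j$. Taking $l=0$ gives $A_0(j)\le C2^j$, and then $l=1$ gives $A_1(j)\le C(4/3)^j$. The increments of $A_2$ are then $O((8/9)^j)$, and those of $A_3$ are $O((2/3)^j)$. Both series converge. □

### 4.4. Proof of Theorem 4.1

Take $f_i=K_i+H_i$ with a member of $\mathcal P_J$, so that $\Psi=\Theta_0$.

For $\|u\|\ge R$, $\Psi$ is $M(\|u\|^2-R^2)$ plus a maximum of functions whose $u$-gradients have norm at most $C\|u\|$, by Lemma 4.5. Fix $M$ with $2M\ge C+1$. Then $\Psi$ decreases at rate at least $1$ when $u$ moves radially inwards in this region. So all points outside $U$ are descent points, and $\inf\Psi=\inf_U\Psi$. By (S1) and (4.6),

$$\Psi(0)-\inf\Psi\le25\Lambda R^2+D_J\le CT2^J.$$

Lemma 4.5 and the formula for $K_i$ give $\|\nabla^2f_i\|\le C_*$ and $\|\nabla^3f_i\|\le C_*/T$, with $C_*$ independent of $r$ and $W$. Now fix $r\le1/(80C_*)$ small enough for Lemma 4.1, and then fix $W$.

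If $x$ is $(1/160,r/160)$-stationary with weights $\lambda$, and $\|x'-x\|\le r$, then

$$\Psi(x')\ge\sum\lambda_if_i(x')\ge\Psi(x)-\frac r{160}-\frac r{160}-\frac{C_*r^2}2>\Psi(x)-\frac r{40}.$$

So $x$ is not a descent point.

The $K_i$ are the same for all members, so answers for $(f_i)$ are equivalent to answers for $(H_i)$. Given a method, choose a member that makes its first $T2^J$ queries silent. Their points lie outside $Z$ and are therefore descent points. None is $(1/160,r/160)$-stationary.

Finally, replace $f_i$ by $Af_i(x/\kappa)$, where

$$T=\lfloor n/10\rfloor,\qquad\kappa=\sqrt{160C_*\varepsilon/(TL)},\qquad A=160\varepsilon\kappa .$$

The Hessians become $L$-Lipschitz, with norm at most $C\sqrt{nL\varepsilon}$. The tolerances become $(\varepsilon,Ar/160)$, and $A$ lies between two absolute multiples of $\sigma_*$.

The initial gap is at most $CAT2^J$. This is at most $\Delta$ if $T2^J\le c_1N$, for a suitable absolute $c_1\le1/2$. Take the largest such $J$. It exists because $N\ge Cn$, and it satisfies $T2^J>c_1N/2$.

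Take $d=\lceil\log_2N\rceil$, so that $2^d>T2^J$ and $J\le d$. The hypothesis forces $n\ge20$ and $d\le\sqrt n/2$. Hence $5T+2Jd\le n$, and we let the functions be independent of the remaining coordinates. Their number is $m=2|W|$. □

**Corollary 4.1.** *Consider deterministic methods on problems with any number of functions, $L$-Lipschitz Hessians, a feasible start and gap at most $\Delta$. The following hold with or without derivatives of the Lagrangian.*

*(a) If $Cn\le N\le2^{\sqrt n/4}$, the worst-case number of evaluations needed for an $(\varepsilon,c\sigma_*)$-stationary point of (1.1) is $\Theta(\Delta\sqrt{nL}\,\varepsilon^{-3/2})$.*

*(b) Let $p=0$, let the gradients also be $\ell$-Lipschitz, and put*

$$N_\ell=\Delta\min\{\sqrt{nL}\,\varepsilon^{-3/2},\ \ell\varepsilon^{-2}\}.$$

*If $Cn\le N_\ell\le2^{\sqrt n/4}$, then $\Omega(N_\ell)$ evaluations are necessary for an $(\varepsilon,\varepsilon^2/\ell)$-stationary point, and $O(N_\ell+\log(2+\ell/\sqrt{nL\varepsilon}))$ suffice.*

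*Proof.* For (a), combine Theorem 4.1 with Theorem 3.2, using $L_0=L$ and both tolerances equal to $c^{2/3}\varepsilon$, where $c\le1$.

For the lower bound in (b), apply Theorem 4.1 with $L'=\min\{L,c'\ell^2/(n\varepsilon)\}$. For a small absolute $c'$, the Hessians have norm at most $\ell$, and $\varepsilon^2/\ell\le c\varepsilon^{3/2}/\sqrt{nL'}$.

For the upper bound, use Theorem 3.3 if the first term attains the minimum. Otherwise use the prox-linear method [4]. Its step $s$ minimizes $\max_i\{f_i(x)+\nabla f_i(x)^Ts\}+\ell\|s\|^2/2$ and decreases $\Psi$ by at least $\ell\|s\|^2/2$. The multipliers of this subproblem show that $x+s$ is $(2\ell\|s\|,\ell\|s\|^2)$-stationary. A step with $\|s\|\le\varepsilon/(2\ell)$ occurs within $8\ell\Delta\varepsilon^{-2}+1$ iterations. □

The last paragraph also shows that the lower bound in (b) applies to the usual prox-linear stopping test $\ell\|s\|\le\varepsilon/2$.

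## 5. Concluding Remarks

For a secant trust-region algorithm, we have replaced the lower limit in [1] by a full limit, removed the boundedness assumptions on quantities generated by the method, and bounded the number of evaluations. In the range of Corollary 4.1, the bound is optimal in $n$, $L$, $\Delta$ and $\varepsilon$ up to an absolute constant, and exact Lagrangian Hessians cannot improve it.

Only evaluations are counted. The algorithm stores one matrix per function and may solve many convex subproblems per step, and we report no numerical tests. The lower bound does not cover randomized methods, polynomially many functions, the looser tolerance $\sigma=\varepsilon$, or fixed $n$ as $\varepsilon\to0$.
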